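\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem*{problem}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\tA}{\tilde{\mathbf{A}}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bn}{\mathbf{n}}
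\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{A Sharp Threshold and the Exact Test Error of Student's $t$ Random Fourier Features for Operator Learning from Noisy Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random Fourier features are an inexpensive way to learn operators between function spaces. With Student's $t$ weights, existing conditioning bounds suggest using $N\asymp m\log m$ features for $m$ samples. We determine the limiting test error of this method on noisy data, for a fixed weight distribution and Gaussian input fields whose covariance eigenvalues decay like $j^{-a}$. With $\nu$ degrees of freedom there is a sharp threshold $N_*\sim C\,m(\log m)^{a\nu/2}$, where $C$ is explicit. If $N\geq m$ and $N/N_*\to\gamma$, the error of the minimum-norm interpolant diverges for every $\gamma\leq1$. For $\gamma>1$ it converges in probability to $\varsigma^2/(\gamma-1)$, where $\varsigma^2$ is the noise variance. This holds for every square-integrable operator. The smallest singular value of the feature matrix has a transition at the same point. We also obtain the limiting error under frequency-weighted Tikhonov regularization. When $a>2$, $a\nu>2$ and $N\asymp m\log m$, the unregularized error tends to infinity, while any fixed positive regularization parameter makes it tend to zero.
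\end{abstract}

\section{Introduction}
Many computations in science and engineering solve one partial differential equation (PDE) for a large number of inputs. Operator learning replaces these solves by a surrogate for the solution map, trained on input-output pairs. The inputs are functions, commonly drawn from a Gaussian random field, and the data may be noisy. Besides neural operators \cite{lu,li}, the available surrogates include kernel methods \cite{batlle,kempf} and random feature models \cite{rahimi,nelsen}, which are trained by linear least squares.

For random feature ridge regression, upper bounds on the error are known under regularity assumptions on the target \cite{rudi,lanthaler,nguyen}. A second approach bounds the error through the conditioning of the feature matrix \cite{chen,cauchy}. In this line of work, Yu and Schaeffer \cite{yu} proposed Student's $t$ weights together with a penalty that grows with the frequency. They proved that $N\asymp m\log m$ features give a well-conditioned matrix, provided that all off-diagonal kernel entries are $O(1/m)$. Their experiments show a large gain from regularization on noisy data. The hypothesis of their theorem, however, fails when more and more samples are drawn at a fixed scale parameter. This leaves open how many features are needed, what error they achieve, and whether regularization is necessary.

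Exact answers to such questions are known when the input dimension grows with the sample size, for linear models \cite{hastie} and for random features \cite{mei,lcm,hu}. There the error peaks when the number of parameters equals the number of samples. Holzm\"uller \cite{holz} proved a lower bound that forces this peak for general feature maps, but the bound vanishes when $N/m\to\infty$. The dimension-free formulas of Defilippis, Loureiro and Misiakiewicz \cite{dlm} are the closest to our setting. They require a positive ridge parameter and assume exponential concentration for quadratic forms in the eigenfunctions of the feature map. Interpolation of noisy data can be consistent in linear regression \cite{bartlett}, but with Laplace and other Sobolev kernels it is inconsistent in fixed dimension \cite{rz,haas}.

We analyze the model of \cite{yu} directly on function space. The data distribution and the weight distribution are fixed, and no concentration or universality hypothesis is made. Our contributions are the following.
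\begin{itemize}
\item We find the limiting test error of the unregularized method. It is infinite on the whole range from $N=m$ to an explicit threshold $N_*\asymp m(\log m)^{a\nu/2}$, and equals $\varsigma^2/(N/N_*-1)$ beyond it. In particular, the method is consistent if and only if $N/N_*\to\infty$.
\item We find the limiting test error with the frequency-weighted penalty, for every exponent of the weight. We also show that a very small penalty restores consistency when $N\ll N_*$.
\item We prove a conditioning theorem at fixed scale parameter. As $N$ crosses $N_*$, the smallest eigenvalue of the normalized Gram matrix changes from polynomially small to order $(\log m)^{-a\nu/2}$.
\end{itemize}

Section \ref{sec:problem} defines the model. Section \ref{sec:main} states the theorems and derives them from three propositions, which are proved in the appendices. Section \ref{sec:examples} treats standard input distributions, and Section \ref{sec:conclusion} concludes.

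\section{Problem Statement}\label{sec:problem}
Let $\mathcal U$ and $\mathcal V$ be real separable Hilbert spaces, and let $\mu$ be the standard Gaussian product measure on $\mathbb R^{\mathbb N}$. The input is a Gaussian field
\[
u=\sum_{j\geq1}\sqrt{\lambda_j}\,x_je_j,\qquad \bx=(x_j)\sim\mu,\qquad 0<\lambda_j\sim\bar\lambda j^{-a},\quad a>1,
\]
where $\{e_j\}$ is orthonormal in $\mathcal U$. The output $v\in\mathcal V$ satisfies $\E\|v\|^2<\infty$. Define the target operator and the noise variance by
\[
G(u)=\E[v\mid u],\qquad f(u)=\E\big[\|v-G(u)\|^2\mid u\big],\qquad\varsigma^2=\E f(u).
\]
We assume $\inf f>0$, which holds if the outputs carry independent nonzero additive noise. No smoothness of $G$ is assumed. The field $u$ may itself be a clean field plus Gaussian noise with trace-class covariance, in which case $G$ is the best predictor from the noisy input.

\begin{problem}
Given independent copies $\{(u_i,v_i)\}_{i\in[m]}$ of $(u,v)$, determine the error of the random feature estimator of $G$ as $m\to\infty$, in terms of the number of features and the regularization.
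\end{problem}

\subsection{Random Feature Model}
A Student's $t$ vector with scale parameter $\sigma>0$ and $\nu\in(0,\infty)$ degrees of freedom is a standard Gaussian vector times an independent scalar. Accordingly, the feature weights are independent pairs $\boldsymbol\omega_k=(s_k,\bg_k)$, where $s_k\sim\sigma\sqrt{\nu/\chi^2_\nu}$ and $\bg_k\sim\mu$ are independent. We call $s_k$ the \emph{scale} of the $k$-th feature. Put
\[
W_s(\bx,\by)=\exp\Big(\ii s\sum_j\sqrt{\lambda_j}\,x_jy_j\Big),\qquad \bA_{i,k}=W_{s_k}(\bx_i,\bg_k),\quad i\in[m],\ k\in[N],
\]
where $\bx_i$ is the coordinate sequence of $u_i$. The associated kernel is the Mat\'ern kernel of order $\nu/2$ on $\mathcal U$. The estimator is $\hat G(u)=\sum_kc_kW_{s_k}(\bx,\bg_k)$, where the $c_k$ lie in the complexification of $\mathcal V$ and minimize
\begin{equation}\label{eq:rrff}
\sum_{i=1}^m\Big\|\sum_{k=1}^N\bA_{i,k}c_k-v_i\Big\|^2+\alpha\sum_{k=1}^Ns_k^p\|c_k\|^2,\qquad p\geq0.
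\end{equation}
This is the continuum form of the regularized random Fourier feature (RRFF) method of \cite{yu}, with complex coefficients. Indeed, on $n$ grid points the penalty weight there is $\|s_k\bg_k\|_2^p\sim n^{p/2}s_k^p$, and we absorb $n^{p/2}$ into $\alpha$. For $\alpha=0$ we take the limit $\alpha\downarrow0$. The case $\alpha=p=0$ is minimum-norm interpolation and is denoted by RFF.

The test error at an independent input $u_0$ is
\[
\cE=\E\big[\|\hat G(u_0)-G(u_0)\|^2\ \big|\ u_0,\dots,u_m,\boldsymbol\omega_1,\dots,\boldsymbol\omega_N\big].
\]
Limits of $\cE$ are in probability, jointly over the training inputs, the weights and the test input. A finite limit therefore describes the error at all but a vanishing fraction of test inputs. An infinite limit implies that the error integrated over $u_0$ also diverges. We call the method consistent if $\cE\to0$.

\subsection{Finite Element Recovery Map}
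The prediction is a linear combination of the $v_i$ with scalar coefficients, so it commutes with linear maps of the outputs. To include the finite element reconstruction of \cite{yu}, take $\mathcal V$ to be the finite element space and $v_i$ the interpolant of the noisy nodal values.

\section{Test Error and Conditioning}\label{sec:main}
\subsection{Background}
Define
\[
h_a=\int_0^1r^{-1/a}(1-r)^{2/a-2}\log\frac1r\,dr,\qquad s_*=\bar\lambda^{-1/2}\Big(\frac{\log m}{h_a}\Big)^{a/2}.
\]
As Appendix B shows, $s_*$ is the scale at which the eigenvalues of the kernel $\exp(-s^2\|u-u'\|^2/2)$ have entropy asymptotic to $\log m$. The scales have the tail
\[
\bar F(s)=\PP(s_1>s)\sim\frac{(\nu\sigma^2/2)^{\nu/2}}{\Gamma(1+\nu/2)}\,s^{-\nu},\qquad s\to\infty.
\]
The threshold is the number of features needed to obtain $m$ scales above $s_*$:
\begin{equation}\label{eq:Nstar}
N_*=\frac m{\bar F(s_*)}\sim\Gamma\Big(1+\frac\nu2\Big)\Big(\frac2{\nu\sigma^2\bar\lambda}\Big)^{\nu/2}\,m\,\Big(\frac{\log m}{h_a}\Big)^{a\nu/2}.
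\end{equation}

Let $M=m+1$. We append the test input as row $0$ to obtain $\tA\in\mathbb C^{M\times N}$, with columns $\ba_k$. Its rows are exchangeable. The orthogonal projection onto a subspace $\cY$ is $\Pi_\cY$. Constants $c,C>0$ do not depend on $m$, and ``with high probability'' means with probability tending to one.

The first proposition is a Marchenko--Pastur law \cite{mp}. The usual hypothesis for such laws is concentration of quadratic forms (see \cite{yaskov}). We use instead that both the rows and the columns are sampled independently.

\begin{proposition}[Resolvent of a Sampled Kernel]\label{prop:mp}
For each $m$, let $W$ be a function of modulus one on a product of two probability spaces. Suppose that the $m$ largest squared singular values of its integral operator sum to $o(1)$. Sample $\bx_0,\dots,\bx_m$ and $\by_1,\dots,\by_n$ independently, with $n/m\to\gamma\in(0,\infty]$. Let $D(\bx)\in[c,C]$ and $w(\by)\in[0,C]$ converge in law to variables $D$ and $w\not\equiv0$. Put $\bD=\diag(D(\bx_i))$ and
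\[
\bK_{i,l}=\frac1n\sum_{k=1}^nw(\by_k)W(\bx_i,\by_k)\overline{W(\bx_l,\by_k)}.
\]
Then $1/[(\bK+\bD)^{-1}]_{00}-D(\bx_0)\to P$ in probability, where $(P,q)$ is the unique nonnegative solution of
\begin{equation}\label{eq:fixed}
P=\E\frac w{1+wq},\qquad q=\frac1\gamma\,\E\frac1{D+P}.
\end{equation}
\end{proposition}

The second proposition says that features above $s_*$ satisfy this law, while features below $s_*$ lie near a space of dimension $o(m)$.

\begin{proposition}[Critical Scale]\label{prop:critical}
Fix $\xi>0$.
\begin{enumerate}[(a)]
\item If $\xi>1$ and $s$ has any law on $[\xi s_*,\infty)$, then $W(\bx,(s,\bg))=W_s(\bx,\bg)$ satisfies the singular value hypothesis of Proposition \ref{prop:mp}.
\item If $\xi<1$, there is a subspace $\cL\subset\mathbb C^M$, depending only on the inputs, with $\E\dim\cL=o(m)$. There are also events $\Omega_k$, depending only on $\bg_k$, with $\PP(\Omega_k^c)\leq m^{-c}$, such that for large $m$
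\[
\E\big[\dist(\ba_k,\cL)^2\mathbf 1_{\Omega_k}\mid s_k\big]\leq m^{1-c(\xi)}\quad\text{whenever }s_k\leq\xi s_*.
\]
Here $c(\xi)>0$, and $c(\xi)\to a-1$ as $\xi\to0$.
\end{enumerate}
\end{proposition}

Below the threshold, interpolation relies on the small remainders in part (b). The third proposition gives matching upper and lower bounds for them.

\begin{proposition}[Size of a Subcritical Feature]\label{prop:level}
Fix $c_0,\epsilon\in(0,1)$, and let $s=s(m)\in[c_0,(1-c_0)s_*]$. There are deterministic numbers $Z>0$ and $b\asymp(s^{2/a}\log m)^{1/2}$, with implied constants independent of $\epsilon$, that have the following properties.
\begin{enumerate}[(a)]
\item If $N\leq N_*$ and $\rho\in(0,2]$ is fixed, the matrix of columns $\ba_k$ with $s_k\leq\rho s$ has only $o_P(m)$ squared singular values above $Z\exp((2\rho^2-2+\epsilon)b)$.
\item Let $s'\geq s$ and $\ba=(W_{s'}(\bx_i,\bg))_i$. Let $\cY\subset\mathbb C^M$ be a random subspace with $\dim\cY\geq\epsilon m$, and suppose that $\bg\sim\mu$ is independent of $(\cY,\bx_0,\dots,\bx_m)$. Then
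\[
\PP\big(\|\Pi_\cY\ba\|^2<Z\exp(-b^{0.9})\big)\to0,
\]
uniformly in $s'$ and $\cY$.
\item There is $\xi_\epsilon<1$, independent of $c_0$, such that $Z\geq m^{1-\epsilon}$ for large $m$ if $s\geq\xi_\epsilon s_*$.
\end{enumerate}
\end{proposition}

\subsection{Main Results}
\begin{assumption}\label{ass}
The data and weights are as in Section \ref{sec:problem}, with the law of $(u,v)$ and the parameters $\nu,\sigma,p$ fixed. As $m\to\infty$, we have $N\geq m$ and $N/N_*\to\gamma\in[0,\infty]$.
\end{assumption}

\begin{theorem}[Test Error of RFF]\label{thm:rff}
Under Assumption \ref{ass}, the minimum-norm interpolant satisfies
\[
\cE\longrightarrow\begin{cases}\infty,&0\leq\gamma\leq1,\\ \varsigma^2/(\gamma-1),&1<\gamma<\infty,\\0,&\gamma=\infty.\end{cases}
\]
\end{theorem}

\begin{theorem}[Test Error of RRFF]\label{thm:rrff}
Under Assumption \ref{ass}, let $\alpha=\alpha(m)\geq0$ and $z_m=\alpha s_*^pN_*/(mN)$.
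\begin{enumerate}[(a)]
\item Suppose that $\gamma>0$, that $z_m\to z\in[0,\infty)$, and that $z>0$ or $\gamma>1$. Then
\[
\cE\longrightarrow\varsigma^2\frac\eta{1-\eta}.
\]
Here $\eta=0$ if $\gamma=\infty$. Otherwise $\eta$ and $\theta>0$ are determined by
\[
\frac z\theta+\int_0^1\frac{y^{p/\nu}}{y^{p/\nu}+\theta}\,dy=\frac1\gamma,\qquad\eta=\gamma\int_0^1\Big(\frac{y^{p/\nu}}{y^{p/\nu}+\theta}\Big)^2dy.
\]
\item If $\gamma=0$ and $m^{2-a+\epsilon}\leq\alpha=o(mN)$ for some $\epsilon>0$, then $\cE\to0$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Conditioning of the Random Feature Matrix]\label{thm:cond}
Under Assumption \ref{ass}, if $\gamma>1$, then $(\log m)^{a\nu/2}\lambda_{\min}(\frac1N\bA\bA^*)$ and its reciprocal are bounded in probability. If $\gamma<1$, then $\lambda_{\min}(\frac1N\bA\bA^*)\leq m^{-c}$ with high probability.
\end{theorem}

The curve $\varsigma^2/(\gamma-1)$ is the variance of isotropic linear regression with $\gamma m$ parameters \cite{hastie}. Thus only the features above $s_*$ count as parameters for fitting the noise. They form a vanishing fraction of all features, and the others remove the bias. If $a\nu>2$, the choice $N\asymp m\log m$ gives $\gamma=0$. The error of RFF then diverges, although the entries of $\frac1N\bA\bA^*$ approach those of the Mat\'ern kernel matrix uniformly. If also $a>2$, RRFF is consistent for every fixed $\alpha>0$. A fixed $\alpha$ does not remove the peak at $N_*$, since it gives $z=0$, and then $\eta\to1$ as $\gamma\downarrow1$.

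We prove the theorems in reverse order. Throughout, put
\[
n_*=N\bar F(s_*)=\frac{mN}{N_*},\qquad w_k=(s_k/s_*)^{-p},\qquad\bK=\frac1{n_*}\sum_{k=1}^Nw_k\ba_k\ba_k^*.
\]
Both $N/n_*$ and $\E w_k$ are bounded by powers of $\log m$.

\begin{proof}[Proof of Theorem \ref{thm:cond}]
Since $N_*(m+1)/N_*(m)\to1$, we may work with $\tA$. We first show that, for every $p\geq0$,
\begin{equation}\label{eq:edge}
\gamma>1\quad\Longrightarrow\quad\|\bK^{-1}\|=O_P(1).
\end{equation}
Let $\gamma<\infty$. Choose $\xi>1$ and a large $L$ such that $\gamma_1=\gamma(\xi^{-\nu}-L^{-\nu})>1$. Let $\bA_1$ and $\bA_2$ consist of the columns with $s_k/s_*$ in $[\xi,L)$ and $[L,2L)$. Condition on their numbers $n_1\sim\gamma_1m$ and $n_2\asymp m$. The weights $w_k$ of these columns are bounded below.

Apply Propositions \ref{prop:mp} and \ref{prop:critical}(a) to $\bA_1$, with $w=1$ and a small constant $D=z$. Equation \eqref{eq:fixed} gives $P\geq1-1/\gamma_1$. Hence the span $\mathcal P$ of the eigenvectors of $\bA_1\bA_1^*/n_1$ with eigenvalue below $z$ has $\E\dim\mathcal P\leq Czm$ for large $m$. Every unit vector $\bv$ with $\dist(\bv,\mathcal P)^2>z$ satisfies $\|\bA_1^*\bv\|^2\geq z^2n_1$.

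For the set $\mathcal T$ of remaining unit vectors we use $\bA_2$ and the small-ball method \cite{km}. With high probability over the inputs, a column $\ba$ of $\bA_2$ satisfies
\[
\tfrac12\leq\E_{\boldsymbol\omega}|\bv^*\ba|^2\leq2,\qquad\E_{\boldsymbol\omega}|\bv^*\ba|^4\leq3\qquad\text{for all unit }\bv.
\]
To see this, expand the moments. A term in which $u_i-u_{i'}$, or $u_i-u_{i'}+u_l-u_{l'}$, is not identically zero is bounded by a Gaussian kernel value. The mean of that value is at most $\prod_j(1+2L^2s_*^2\lambda_j)^{-1/2}\leq m^{-5}$ for large $L$. The other terms sum to $1$ in the second moment and to at most $2$ in the fourth.

H\"older's inequality now gives $\E_{\boldsymbol\omega}|\bv^*\ba|_1\geq c$, where $|\cdot|_1=|\mathrm{Re}|+|\mathrm{Im}|$. Given the inputs, $\bA_2$ is independent of $\mathcal P$. Symmetrization and contraction yield
\[
\E\sup_{\bv\in\mathcal T}\Big|\frac1{n_2}\sum_{\ba_k\in\bA_2}\big(|\bv^*\ba_k|_1-\E_{\boldsymbol\omega}|\bv^*\ba|_1\big)\Big|\leq C\,\frac{\sqrt{\dim\mathcal P}+\sqrt{zM}}{\sqrt{n_2}},
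\]
where the expectation is over $\bA_2$. Thus $\|\bA_2^*\bv\|^2\geq cn_2$ on $\mathcal T$, and so $\lambda_{\min}(\bK)\geq cz^2$, with probability $1-C\sqrt z-o(1)$. This proves \eqref{eq:edge} for finite $\gamma$. For $\gamma=\infty$, split the features into groups of size $\lceil2N_*\rceil$. By Markov's inequality the bound just proved holds for half of the groups with probability $1-C\sqrt z-o(1)$, and we add these bounds.

Taking $p=0$ in \eqref{eq:edge} gives the lower bound in the theorem. For the upper bound, use Proposition \ref{prop:critical}(b) with $\xi=1/2$. The trace of $\tA\tA^*$ on $\cL^\perp$ is $O_P(mn_*)$, so $\lambda_{\min}(\tA\tA^*)=O_P(n_*)$.

If $\gamma<1$, choose $\xi<1$ with $\gamma\xi^{-\nu}<1$. The vectors orthogonal to $\cL$ and to all columns with $s_k>\xi s_*$ form a space of dimension at least $cm$, with high probability. The trace of $\tA\tA^*$ on it is $O_P(Nm^{1-c})$, which gives the last claim.
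\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rrff}]
\emph{Step 1: Error decomposition.} For a positive function $D$, let $\bD=\diag(D(u_i))$. The Schur complement formula gives
\begin{equation}\label{eq:power}
P_m(D):=\frac1{[(\bK+\bD)^{-1}]_{00}}-D(u_0)=\min_{\boldsymbol\ell\in\mathbb C^m}\Big\{\sum_k\frac{w_k}{n_*}\Big|\tA_{0,k}-\sum_{i=1}^m\ell_i\bA_{i,k}\Big|^2+\sum_{i=1}^mD(u_i)|\ell_i|^2\Big\}.
\end{equation}
For $D\equiv z_m$, the minimizer is $\ell_i=-\bQ_{0i}/\bQ_{00}$ with $\bQ=(\bK+z_m\bI)^{-1}$, and $\hat G(u_0)=\sum_i\ell_iv_i$. With $\bG=(G(u_i))_{i=0}^m$ we obtain
\begin{equation}\label{eq:decomp}
\cE=\sum_{i=1}^m|\ell_i|^2f(u_i)+\frac{\|(\bQ\bG)_0\|^2}{\bQ_{00}^2}.
\end{equation}
These formulas also hold for $z_m=0$ when $\bK$ is invertible.

\emph{Step 2: Bias.} We claim that $\bS=z_m\bQ$ satisfies
\begin{equation}\label{eq:bias}
\E\|\bS\bG\|^2=o(m)\quad\text{whenever }0<\alpha=o(mN).
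\end{equation}
We have $\|\bS\bG\|^2\leq\langle\bG,\bS\bG\rangle$, and the right side is the minimum of \eqref{eq:rrff} for the $M$ noiseless pairs $(u_i,G(u_i))$. Take $c_k=\Psi(\boldsymbol\omega_k)/N$, with $\Psi$ bounded and supported in $1\leq s\leq2$. Put $G_\Psi(u)=\E_{\boldsymbol\omega}[\Psi(\boldsymbol\omega)W_s(\bx,\bg)]$. The expected objective is at most
\[
M\|G-G_\Psi\|_{L^2(\mu)}^2+(M+2^p\alpha)\|\Psi\|_\infty^2/N.
\]
The functions $G_\Psi$ are dense in $L^2$, because \eqref{eq:expansion} below with $\kappa=1$ shows that each $W_s$ defines an injective integral operator. This proves \eqref{eq:bias}.

\emph{Step 3: The limit of $P_m$.} Let $\gamma>0$, and let $D$ be fixed and bounded above and below. Fix $\xi\in(1,2)$ and write $\bK=\bK_\xi+\bK'$, where $\bK_\xi$ contains the features with $s_k\geq\xi s_*$. Take $\cL$ from Proposition \ref{prop:critical}(b) for $1/\xi$. Since $\bK'\preceq2\Pi_\cL\bK'\Pi_\cL+2\Pi_{\cL^\perp}\bK'\Pi_{\cL^\perp}$,
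\[
0\leq\tr\big[(\bK_\xi+\bD)^{-1}-(\bK+\bD)^{-1}\big]\leq C\dim\cL+\frac C{n_*}\sum_{s_k<\xi s_*}w_k\dist(\ba_k,\cL)^2.
\]
Scales below $s_*/\xi$ contribute $o(m)$ in expectation. Scales between $s_*/\xi$ and $\xi s_*$ contribute at most $C(\xi-1)m+o(m)$. By exchangeability, the two $(0,0)$ entries differ by at most $C(\xi-1)+o(1)$ in mean.

Condition on the number of features in $\bK_\xi$ and apply Propositions \ref{prop:mp} and \ref{prop:critical}(a). The limiting ratio is $\gamma\xi^{-\nu}$, and the limiting weight is $\xi^{-\nu-p}U^{p/\nu}$ with $U$ uniform on $[0,1]$. Letting $\xi\downarrow1$ shows that $P_m(D)\to P$ in probability, where $P$ solves \eqref{eq:fixed} with $w=U^{p/\nu}$. Note that $P\leq1$.

\emph{Step 4: Part (a).} First let $z>0$, so that we may replace $z_m$ by $z$, and let $f$ be bounded. By \eqref{eq:power}, $\tau\mapsto P_m(z+\tau f)$ is concave near $0$, with derivative $\sum_i|\ell_i|^2f(u_i)$ at $0$. At $\tau=0$, equation \eqref{eq:fixed} is the equation in the theorem with $\theta=1/q$, and $\eta<\gamma\,\E[w/(w+\theta)]\leq1$. Implicit differentiation gives
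\[
P'=\eta\,(\E f+P').
\]
For $\gamma=\infty$ we have $q=0$ and $P'=0$. Derivatives of concave functions converge wherever the limit is differentiable. Therefore
\begin{equation}\label{eq:variance}
\sum_i|\ell_i|^2f(u_i)\longrightarrow\frac\eta{1-\eta}\,\E f.
\end{equation}
If $z=0$ and $\gamma>1$, then \eqref{eq:edge} gives $\|\bQ-(\bK+z'\bI)^{-1}\|\leq|z'-z_m|\,O_P(1)$. Letting $z'\downarrow0$ extends \eqref{eq:variance} to this case.

In all cases of (a), $\|\bQ\|$ and $1/\bQ_{00}$ are $O_P(1)$. The event $\Omega=\{\|\bQ\|\leq C\}$ is invariant under permutations of the rows. So for $f'\geq0$,
\[
\E\Big[\mathbf 1_\Omega\sum_i|\bQ_{0i}|^2f'(u_i)\Big]\leq C^2\,\E f',
\]
and truncation extends \eqref{eq:variance} to integrable $f$. On $\Omega$ we also have $\|\bQ\bG\|\leq(1+C)\|(\bK+\bI)^{-1}\bG\|$. Applying \eqref{eq:bias} with $\alpha=n_*/s_*^p$, and using exchangeability, shows that the second term of \eqref{eq:decomp} tends to zero.

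\emph{Step 5: Part (b).} Choose $\xi<1$ with $c(\xi)>a-1-\epsilon/2$. Splitting as in Step 3,
\[
\tr(\bI-\bS)\leq\dim\cL+\#\{k:s_k>\xi s_*\text{ or }\Omega_k\text{ fails}\}+\frac2\alpha\sum_{s_k\leq\xi s_*}s_k^{-p}\dist(\ba_k,\cL)^2\mathbf 1_{\Omega_k}.
\]
Each term has mean $o(m)$, so $\bS_{00}\to1$ in probability. By exchangeability and $\bS^2\preceq\bS$,
\[
\E\sum_{i\geq1}|\bS_{0i}|^2f(u_i)\leq\E\big[f(u_0)(1-\bS_{00})\big]\to0.
\]
Together with \eqref{eq:decomp} and \eqref{eq:bias}, this proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rff}]
For $\gamma>1$, take $p=z=0$ in Theorem \ref{thm:rrff}(a), which gives $\eta=1/\gamma$. For $\gamma\leq1$ it suffices to prove $\|\boldsymbol\ell\|^2\to\infty$, since $\cE\geq\|\boldsymbol\ell\|^2\inf f$. The norm $\|\boldsymbol\ell\|$ is nonincreasing in the ridge parameter. Hence the case $\gamma=1$ follows from \eqref{eq:variance}, because $\eta\to1$ as $z\downarrow0$.

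Let $\gamma<1$. Denote the rows of $\tA$ by $\boldsymbol\phi_i$ and put
\[
\mathsf P(y)=\min_{\boldsymbol\ell'}\Big\{\Big\|\boldsymbol\phi_0-\sum_{i=1}^m\ell'_i\boldsymbol\phi_i\Big\|^2+y\|\boldsymbol\ell'\|^2\Big\}.
\]
The RFF coefficients $\boldsymbol\ell$ attain $\mathsf P(0)$, so
\begin{equation}\label{eq:slope}
\|\boldsymbol\ell\|^2\geq\frac{\mathsf P(y)-\mathsf P(0)}y\qquad\text{for all }y>0.
\end{equation}
We will find $y$ with $\mathsf P(0)\leq y\ll\mathsf P(y)$.

Fix a small $\vartheta>0$ with $\gamma<1-3\vartheta$, and define $s_-<s_+$ by
\[
N\bar F(s_-)=(1-2\vartheta)m,\qquad N\bar F(s_+)=(1-3\vartheta)m.
\]
The function $\log\bar F$ is Lipschitz in $\log s$. Hence $c_0\leq s_-\leq\rho s_+$ and $s_+\leq(1-c_0)s_*$ for some $c_0>0$ and $\rho<1$. Apply Proposition \ref{prop:level} at $s_+$ with $\epsilon\leq\min(1-\rho^2,\vartheta/2)$, obtaining $Z_+$ and $b_+$. Put
\[
\Gamma=\exp\big((1-\rho^2)b_+/4\big)\to\infty,\qquad y=Z_+/\Gamma.
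\]
By part (a) of that proposition,
\begin{equation}\label{eq:lowblock}
\text{the columns with $s_k<s_-$ have $o_P(m)$ squared singular values above $y\Gamma^{-3}$.}
\end{equation}
We also use the negative second moment identity \cite{tv}. For a matrix with independent columns, the sum of the inverse squared singular values equals the sum of the inverse squared distances from each column to the span of the others. It has the following consequence.
\begin{quote}
$(*)$ Suppose that a matrix has at most $m$ columns, and all but $o_P(m)$ of them have squared distance at least $d$ from the span of the others. If $d'/d\to0$, then only $o_P(m)$ squared singular values lie below $d'$.
\end{quote}

\emph{Step 1: $\mathsf P(y)$ is large.} Condition on the scales. There are $(1-3\vartheta+o_P(1))m$ columns with $s_k\geq s_+$. Apply Proposition \ref{prop:level}(b) to each one, with $\cY$ the orthogonal complement of the others. By $(*)$, the matrix $\tA\tA^*$ has at least $(1-3\vartheta-o_P(1))m$ eigenvalues above $y\sqrt\Gamma$. By exchangeability,
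\[
\E\frac y{y+\mathsf P(y)}=\frac1M\,\E\tr\big[y(\tA\tA^*+y\bI)^{-1}\big]\leq3\vartheta+o(1).
\]
Thus $\mathsf P(y)/y\geq\vartheta^{-1/2}-1$ with probability at least $1-3\sqrt\vartheta-o(1)$.

\emph{Step 2: Rescaling the columns with $s_k\geq s_-$.} We discard at most $(\vartheta^2+o_P(1))m$ of these columns and multiply the rest by positive scalars. Call the resulting matrix $\bH$. Let $\bH_1$ be its first $\lfloor\vartheta m\rfloor$ rows and $\bH_2$ its remaining rows. We claim that this can be done so that
\begin{equation}\label{eq:H}
\text{all but $o_P(m)$ squared singular values of $\bH$ are $\leq\Gamma$, and of $\bH_2$ are $\geq\Gamma^{-1}$.}
\end{equation}
First choose a top scale $\bar s\geq s_+$.
\begin{itemize}
\item If $\gamma=0$, let $N\bar F(\bar s)=\vartheta^2m$ and discard the columns with $s_k\geq\bar s$. Here $\bar s=o(s_*)$.
\item If $\gamma>0$, then $\Gamma\geq m^c$. Take $\bar s=\xi s_*$ with $\xi<1$ so close to $1$ that Proposition \ref{prop:level}(c) gives $Z\geq m\Gamma^{-1/4}$ at $\bar s$. Divide the columns with $s_k\geq\bar s$ by $\sqrt m$. Their squared Frobenius norm is then $O_P(m)$.
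\end{itemize}
In both cases $\bar s/s_-$ is bounded. Partition $[s_-,\bar s)$ into a bounded number of intervals $[s,s')$ with $s'/s\leq\rho'$. Apply Proposition \ref{prop:level} at each left endpoint, and divide the columns of that interval by the corresponding $\sqrt Z$. All the resulting values of $b$ are comparable to $b_+$. So if $\rho'-1$ and $\epsilon$ are small enough, each block has only $o_P(m)$ squared singular values above $\sqrt\Gamma$. This gives the first half of \eqref{eq:H}.

For the second half, apply Proposition \ref{prop:level}(b) to each column of $\bH$. Take $\cY$ to be the vectors that vanish on the first $\lfloor\vartheta m\rfloor$ rows and are orthogonal to the other columns. With high probability $\dim\cY\geq\vartheta m/2$. Therefore $(*)$ applies to $\bH_2$ with $d=\Gamma^{-1/2}$.

\emph{Step 3: $\mathsf P(0)$ is small.} Extend $\bv_1\in\mathbb C^{\lfloor\vartheta m\rfloor}$ linearly to
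\[
\bv=\big(\bv_1,\,-(\bH_2^*)^\dagger\bH_1^*\bv_1\big)\in\mathbb C^M.
\]
By \eqref{eq:H}, after imposing $o_P(m)$ linear constraints on $\bv_1$ we have $\bH^*\bv=0$ and $\|\bv\|^2\leq(1+\Gamma^2)\|\bv_1\|^2$. Require also that $\bv$ be orthogonal to the discarded columns and to the exceptional left singular vectors in \eqref{eq:lowblock}. This leaves a space of vectors $\bv_1$ of codimension at most $(\vartheta^2+o_P(1))m$, on which
\[
\|\tA^*\bv\|^2\leq y\Gamma^{-3}(1+\Gamma^2)\|\bv_1\|^2\leq\tfrac y2\|\bv_1\|^2.
\]
The projection $\Pi$ onto this space has $\Pi_{ii}\geq1/2$ for all but $(2\vartheta^2+o_P(1))m$ indices. For such an index take $\bv_1=\Pi\mathbf e_i$, whose $i$-th entry and squared norm both equal $\Pi_{ii}$. It follows that $\boldsymbol\phi_i$ has squared distance at most $y/(2\Pi_{ii})\leq y$ from the span of the other rows. By exchangeability, $\PP(\mathsf P(0)>y)\leq2\vartheta+o(1)$.

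By \eqref{eq:slope} and Steps 1 and 3, $\|\boldsymbol\ell\|^2\geq\vartheta^{-1/2}-2$ with probability at least $1-5\sqrt\vartheta-o(1)$. Since $\vartheta$ is arbitrary, the proof is complete.
\end{proof}

\section{Benchmark Examples}\label{sec:examples}
A nonzero input mean only multiplies each column of $\bA$ by a phase, so it does not affect the results. Table \ref{tab} evaluates the order of \eqref{eq:Nstar} for the Gaussian input distributions in \cite{yu}.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|c|c|c|c|}
\hline
Problem&Covariance (up to a constant)&$a$&$\nu=2$&$\nu=3$\\\hline
Burgers'&$(-\Delta+25\bI)^{-2}$ in one dimension&4&$m\log^4m$&$m\log^6m$\\\hline
Navier--Stokes&$(-\Delta+9\bI)^{-4}$ in two dimensions&4&$m\log^4m$&$m\log^6m$\\\hline
Structural mechanics&$(-\Delta+9\bI)^{-1}$ in one dimension&2&$m\log^2m$&$m\log^3m$\\\hline
\end{tabular}
\caption{\textbf{Order of the threshold $N_*$.}}\label{tab}
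\end{table}

\begin{remark}
The scaling $m\log m$ is critical exactly when $a\nu=2$. For Brownian motion on $[0,1]$ we have $a=2$, $\bar\lambda=\pi^{-2}$ and $h_2=\pi^2/2$. Multivariate Cauchy weights ($\nu=1$) then give $N_*\sim\sqrt{2/\pi}\,\sigma^{-1}m\log m$.
\end{remark}

For Burgers' equation, \cite{yu} reports relative errors of $17.0\%$ for RFF with $\nu=2$, $9.08\%$ for RRFF, and $4.27\%$ for the Mat\'ern kernel method. This is the ordering that our theorems suggest when $N<N_*$. The comparison is only qualitative, since those experiments have a modest sample size and add white noise to the inputs on a fixed mesh.

\section{Conclusion}\label{sec:conclusion}
We determined the limiting test error of Student's $t$ random Fourier features on Gaussian input fields with algebraically decaying spectrum. The noise is absorbed by the features whose scale exceeds $s_*$, and interpolation is stable only when they outnumber the samples. This places the double descent peak at $N_*\asymp m(\log m)^{a\nu/2}$ and makes regularization necessary below it. Our results do not give convergence rates, and we have not shown that the finite limits also hold in expectation. White input noise on a mesh that is refined with $m$ is a natural next case.

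\section*{Appendix A: Proof of Proposition \ref{prop:mp}}
Eliminating $q$ from \eqref{eq:fixed} gives $P=T(P)$, where $T$ is continuous, positive and bounded, and $T(\theta P)<\theta T(P)$ for $\theta>1$. Hence the solution exists and is unique. By compactness it depends continuously on $\gamma$ and on the laws of $D$ and $w$.

\emph{Step 1: Gram matrices.} For bounded $\chi\geq0$, let
\[
\boldsymbol\Gamma_{il}=\E_\by\big[\chi(\by)W(\bx_i,\by)\overline{W(\bx_l,\by)}\big].
\]
Its diagonal entries equal $\E\chi$. We claim that, in trace norm,
\begin{equation}\label{eq:gram}
\E\|\boldsymbol\Gamma-(\E\chi)\bI\|_1=o(m).
\end{equation}
Write $W=W_1+W_2$, where $W_1$ carries the top $m$ singular values. Then $\epsilon_m=\|W_1\|_{L^2}^2\to0$ and $\|W_2\|_{\rm op}^2\leq\epsilon_m/m$. By Cauchy--Schwarz, replacing $W$ by $W_2$ changes $\boldsymbol\Gamma$ by at most $Cm\sqrt{\epsilon_m}$ in expected trace norm. The same is then true of its off-diagonal part. After the replacement, each off-diagonal entry has second moment at most $C\epsilon_m/m$. Since $\|\cdot\|_1\leq\sqrt M\|\cdot\|_F$, this proves \eqref{eq:gram}. For finite $\gamma$, the same holds with rows and columns exchanged.

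If $\gamma=\infty$, take $\chi=w$. Then $\E\|\bK-\boldsymbol\Gamma\|_F^2\leq CM^2/n$, so $\E\|\bK-(\E w)\bI\|_1=o(m)$. The proposition follows from the resolvent identity and exchangeability. From now on $\gamma<\infty$.

\emph{Step 2: Small spectral parameter.} Put $d_i=1/D(\bx_i)$ and $w_k=w(\by_k)$. Let $\bH$ be the Hermitian matrix of size $M+n$ with zero diagonal blocks and $\bH_{ik}=\sqrt{d_iw_k/n}\,W(\bx_i,\by_k)$. Here $i,l$ index rows of the sampled kernel, $k$ indexes columns, and $v$ indexes either.

Let $R=(\bI+\ii t\bH)^{-1}$. Then $\|R\|\leq1$ and $R_{vv}=[(\bI+t^2\bH^2)^{-1}]_{vv}$. Since $(\bH^2)_{vv}\leq C$, Jensen's inequality gives $R_{vv}\in[1/2,1]$ for small $t>0$. A superscript $(k)$ means that index $k$ has been deleted. With $\Xi_{ki}=\sum_l\bH_{kl}R^{(k)}_{li}$, the Schur identities read
\begin{equation}\label{eq:schur}
R_{ki}=-\ii tR_{kk}\Xi_{ki},\qquad R_{ii}-R_{ii}^{(k)}=\frac{R_{ik}R_{ki}}{R_{kk}},\qquad1-R_{ii}=t^2\sum_kR_{kk}\bH_{ik}\Xi_{ki}.
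\end{equation}
Also $\sum_{v\neq i}|R_{vi}|^2=R_{ii}(1-R_{ii})\leq Ct^2$, so $\sum_k|\Xi_{ki}|^2\leq C$.

Let $(P_t,q_t)$ solve
\[
P_t=\E\frac{w_1}{1+t^2w_1q_t},\qquad q_t=\frac Mn\,\E\frac{d_0}{1+t^2d_0P_t}.
\]
Define $\bar R_i=(1+t^2d_iP_t)^{-1}$, $\bar R_k=(1+t^2w_kq_t)^{-1}$ and $e_v=R_{vv}-\bar R_v$. Put $X=\E e_i^2$ and $X'=\E e_k^2$. Multiply the last identity in \eqref{eq:schur} by $e_i$, take expectations, and average over $i$. We modify the right side in three stages.
\begin{enumerate}[(i)]
\item Replace $R_{kk}$ by $\bar R_k$. As $|\bH_{ik}|\leq Cn^{-1/2}$, Cauchy--Schwarz bounds the error by $Ct^2\sqrt{XX'}$.
\item In the $k$-th term, replace $e_i$ by $e_i^{(k)}=R^{(k)}_{ii}-\bar R_i$. As $\sum_k|R_{ik}R_{ki}|\leq1$, the error is $O(n^{-1/2})$.
\item Integrate the $k$-th term over $\by_k$. It becomes
\[
\frac{t^2}n\,e_i^{(k)}\sum_l\sqrt{d_id_l}\,\boldsymbol\Gamma_{il}R^{(k)}_{li},\qquad\chi=\frac w{1+t^2wq_t}.
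\]
The sum over $i$ is the trace of $\boldsymbol\Gamma$ against a matrix of norm $O(1/n)$. By \eqref{eq:gram}, replacing $\boldsymbol\Gamma$ by $P_t\bI$ costs $o(1)$ in total. Removing the superscripts costs $O(1/n)$.
\end{enumerate}
We arrive at
\[
\big|\E\big[e_i(1-R_{ii}-t^2d_iP_tR_{ii})\big]\big|\leq Ct^2\sqrt{XX'}+o(1).
\]
The left side is $\E[e_i^2/\bar R_i]\geq X$. The symmetric argument gives the same bound for $X'$. Hence $X,X'\to0$ for all sufficiently small $t$.

\emph{Step 3: Continuation.} For $\mathrm{Re}\,\zeta>0$, put $R_v(\zeta)=[(\bI+\zeta\bH^2)^{-1}]_{vv}$ and
\[
\hat P=\frac1n\sum_kw_kR_k(\zeta),\qquad\hat q=\frac1n\sum_id_iR_i(\zeta).
\]
The functions $\E[(R_i(1+\zeta d_i\hat P)-1)^2]$ and $\E[(R_k(1+\zeta w_k\hat q)-1)^2]$ are analytic in $\zeta$ and locally uniformly bounded. By Step 2 and the law of large numbers, they tend to zero for small $\zeta=t^2>0$. By Vitali's theorem they tend to zero at $\zeta=1$, where the squared quantities are real.

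Insert these relations into the definitions of $\hat P$ and $\hat q$ at $\zeta=1$. The uniform law of large numbers shows that the bounded pair $(\hat P,\hat q)$ solves \eqref{eq:fixed} up to $o_P(1)$. By uniqueness, $\hat P\to P$. Finally,
\[
[(\bK+\bD)^{-1}]_{00}=d_0R_0(1)=\frac1{D(\bx_0)+P}+o_P(1).\tag*{\qed}
\]

\section*{Appendix B: A Weighted Mehler Expansion}
The eigenfunctions of the Gaussian kernel under a Gaussian measure are given by Mehler's formula \cite{zhu}. We use a family of such expansions, indexed by $\kappa\geq1$. The case $\kappa=1$ is the singular value decomposition of $W_s$. Larger values describe the remainder at typical inputs and weights.

\subsection*{One Coordinate}
Given $t>0$ and $\kappa\geq1$, let $\beta>0$ be the unique solution of $\coth\beta=2t\cosh\kappa\beta$. Put
\[
r=e^{-2\beta},\qquad\pi_n=(1-r)r^n,\qquad b=\frac{\tanh\kappa\beta\,\coth\beta-1}4,\qquad\Lambda=4b-\log t-\kappa\log(2\sinh\beta).
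\]
Let $\mathsf h_n$ be the orthonormal Hermite functions, $\varphi$ the standard normal density, and $l^2=2\tanh\beta$. The functions $\psi_n(x)=\mathsf h_n(x/l)/\sqrt{l\varphi(x)}$ form an orthonormal basis of $L^2(\varphi)$. Mehler's formula states that, for complex $|\zeta|<1$,
\[
\sum_n\zeta^n\mathsf h_n(x)\mathsf h_n(y)=\frac1{\sqrt{\pi(1-\zeta^2)}}\exp\frac{4\zeta xy-(1+\zeta^2)(x^2+y^2)}{2(1-\zeta^2)}.
\]
Taking $\zeta=r$ and $\zeta=\ii r^{\kappa/2}$ gives
\begin{equation}\label{eq:one}
\sum_n\pi_n\psi_n(x)^2=1,\qquad e^{\ii txy}=e^{\Lambda/2+b(x^2-1)+b(y^2-1)}\sum_n\ii^n\pi_n^{\kappa/2}\psi_n(x)\psi_n(y).
\end{equation}
Under $\pi$, the variable $-\log\pi_n$ has variance $\beta^2/\sinh^2\beta$ and mean
\[
H(t,\kappa)=\beta\coth\beta-\log(2\sinh\beta),
\]
which is strictly increasing in $t$ and in $\kappa$. Since $4b=2t\sinh\kappa\beta-1$, differentiation at fixed $t$ gives $\partial_\kappa\Lambda=H$. As $\Lambda=0$ at $\kappa=1$, we get
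\begin{equation}\label{eq:Lambda}
0\leq\Lambda\leq(\kappa-1)H.
\end{equation}
The following estimates follow from the definitions and are uniform in $\kappa\in[1,a]$. For $t\geq1$, we have $\beta\asymp1/t$ and $H\asymp\log(2+t)$. For $t\leq1$, we have $r\asymp t^{2/\kappa}$, $H\asymp\beta r$, and variance $\asymp\beta^2r$. Finally $0\leq b\leq Cr$, and $b\asymp r$ if $\kappa$ is bounded away from $1$.

\subsection*{All Coordinates}
Let $s\geq c_0$ and $\kappa\in[1,a)$. Apply the construction with $t_j=s\sqrt{\lambda_j}$, and put
\[
J=(\bar\lambda s^2)^{1/a},\qquad\delta=a/\kappa-1,\qquad B=J/\delta.
\]
From now on $b$, $\Lambda$, $S$ and $V$ denote the sums over $j$ of $b_j$, $\Lambda_j$, $H(t_j,\kappa)$ and the variances. Since $t_j\asymp(j/J)^{-a/2}$, comparison with integrals gives
\begin{equation}\label{eq:orders}
r_j\asymp\min\{1,(j/J)^{-1-\delta}\},\qquad\sum_jr_j\asymp B,\qquad S\asymp B/\delta,\qquad V\leq CB/\delta^2.
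\end{equation}
For fixed $\kappa$ and $J\to\infty$, dominated convergence gives
\[
S/J\to h(\kappa)=\int_0^\infty H(y^{-a/2},\kappa)\,dy.
\]
The function $h$ is continuous and strictly increasing. At $\kappa=1$ we have $t^2=r/(1-r)^2$ and $dH/dr=(1-r)^{-2}\log(1/r)$, so integration by parts gives $h(1)=h_a$.

For finitely supported multi-indices $\bn$, let $\pi_\bn$ and $\psi_\bn$ be the products over coordinates. The function $\psi_{\mathbf 0}^2$ is the density of $\bigotimes_j\mathcal N(0,\tanh\beta_j)$ with respect to $\mu$. These two measures are equivalent because $\sum r_j<\infty$. The ratios $\psi_\bn/\psi_{\mathbf 0}$ are the orthonormal Hermite polynomials of the first measure, so $\{\psi_\bn\}$ is an orthonormal basis of $L^2(\mu)$.

Put $\Phi(\bx)=\sum_jb_j(x_j^2-1)$. For every $\by$ with $\sum r_jy_j^2<\infty$, multiplying the identities \eqref{eq:one} gives
\begin{equation}\label{eq:expansion}
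\sum_\bn\pi_\bn\psi_\bn(\by)^2=1,\qquad W_s(\bx,\by)=e^{\Lambda/2+\Phi(\bx)+\Phi(\by)}\sum_\bn\ii^{|\bn|}\pi_\bn^{\kappa/2}\psi_\bn(\bx)\psi_\bn(\by),
\end{equation}
where the last series converges in $L^2(\mu)$ as a function of $\bx$. Call $\bx$ \emph{$\tau$-typical} if $|\Phi(\bx)|\leq\tau$. The $b_j$ are bounded, so by Bernstein's inequality this fails with probability at most $\epsilon_\tau=2\exp(-c\min\{\tau^2/B,\tau\})$.

\begin{lemma}\label{lem:upper}
Let $R\geq1$ and $\rho\leq2$. Let $\cL\subset\mathbb C^M$ be spanned by the vectors $(e^{\Phi(\bx_i)}\psi_\bn(\bx_i))_i$ with $\pi_\bn>1/R$, and by the coordinate vectors of the inputs that are not $\tau$-typical. Let $\Omega_k$ be the event that $\bg_k$ is $\tau$-typical. Then $\E\dim\cL\leq R+M\epsilon_\tau$, and for $s_k\leq\rho s$,
\[
\E\big[\dist(\ba_k,\cL)^2\mathbf 1_{\Omega_k}\mid s_k\big]\leq MR^{1-\kappa}\exp\big(\Lambda+2(\rho^2-1)b+10\tau\big).
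\]
\end{lemma}
\begin{proof}
At most $R$ indices have $\pi_\bn>1/R$. Apply \eqref{eq:expansion} with $\by=(s_k/s)\bg_k$. On $\Omega_k$ we have $\Phi(\by)\leq(\rho^2-1)b+\rho^2\tau$. The remaining part of the series has squared $L^2(\mu)$ norm $\sum_{\pi_\bn\leq1/R}\pi_\bn^\kappa\psi_\bn(\by)^2\leq R^{1-\kappa}$. Now sum over the typical rows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:critical}]
Take $s=\xi s_*$, so that $J=\xi^{2/a}\log m/h_a$.

(a) For $\kappa=1$, the $\pi_\bn$ are the eigenvalues of the kernel $\exp(-s^2\|u-u'\|^2/2)$. Here $S\sim\xi^{2/a}\log m$ and $V=O(\log m)$. For small $c>0$, Chebyshev's inequality shows that the eigenvalues above $m^{-1-c}$ sum to $o(1)$. Hence the $m$ largest eigenvalues sum to $o(1)$. For $s'\geq s$, write
\begin{equation}\label{eq:split}
s'\bg=s\bg'+\sqrt{s'^2-s^2}\,\bg'',\qquad\bg',\bg''\sim\mu\text{ independent}.
\end{equation}
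This expresses the kernel operator at scale $s'$ as an average of unitary conjugates of the one at scale $s$. The sum of the top $m$ eigenvalues is convex, so the bound passes to any mixture of scales $s'\geq s$.

(b) Choose $\kappa\in(1,a)$ with $\theta=\xi^{2/a}h(\kappa)/h_a<1$. By \eqref{eq:Lambda}, $\Lambda\leq(\kappa-1)(\theta+o(1))\log m$. Apply Lemma \ref{lem:upper} with $\rho=1$, $R=m^{1-\epsilon}$ and $\tau=\epsilon\log m$, for small $\epsilon$. This gives the claim for any $c(\xi)<(\kappa-1)(1-\theta)$. As $\xi\to0$, we may let $\kappa\to a$ and $\theta\to0$.
\end{proof}

\section*{Appendix C: Proof of Proposition \ref{prop:level}}
The next lemma turns a lower bound in mean into a lower bound with high probability. It combines Gaussian concentration with the slow growth of derivatives found by Kane \cite{kane} and by Kelley and Meka \cite{kelley}. We include a proof of the weak form of their estimate that we use.

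\begin{lemma}\label{lem:anti}
Let $F$ be a polynomial of degree at most $n$ in $\bg\sim\mu$, where $n\geq2$, with values in a finite-dimensional Hilbert space. Suppose that $\E\|F\|^2=1$ and $\E\|F\|\geq e^{-\Delta}$, with $1\leq\Delta\leq n$. Then, for an absolute constant $C$,
\[
\PP\big(\|F\|\leq n^{-C\sqrt{n\Delta}}\big)\leq C(e^{-\Delta}+1/n).
\]
\end{lemma}
\begin{proof}
By approximation in $L^2$ we may assume that there are finitely many variables. Regard the target space as real, and use Frobenius norms for derivatives.

A nonzero trigonometric polynomial $\mathsf p$ of degree at most $n$ satisfies $|\mathsf p'/\mathsf p|(\theta)\leq n+\sum_l|e^{\ii\theta}-z_l|^{-1}$, with at most $2n$ points $z_l\in\mathbb C$. Thus $\int_0^{2\pi}|\mathsf p'/\mathsf p|^{1/2}\leq Cn$. Apply this to
\[
\mathsf p(\theta)=\langle F(\bg\cos\theta+\bg'\sin\theta),\boldsymbol\zeta\rangle,
\]
where $\bg'$ and $\boldsymbol\zeta$ are independent standard Gaussians. Stationarity in $\theta$ gives $\E|\mathsf p'(0)/\mathsf p(0)|^{1/2}\leq Cn$. Given $\bg$, the variable $\mathsf p(0)$ has variance $\|F(\bg)\|^2$, and $\mathsf p'(0)$ is a Gaussian bilinear form of variance $\|\nabla F(\bg)\|^2$. The Paley--Zygmund and Markov inequalities then give $\E(\|\nabla F\|/\|F\|)^{1/2}\leq Cn$. The same applies to each nonzero $\nabla^kF$. Hence, with probability $1-C/n$,
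\begin{equation}\label{eq:growth}
\|\nabla^kF(\bg)\|\leq n^{6k}\|F(\bg)\|\qquad\text{for all }k.
\end{equation}
The set $E=\{\|F\|\geq e^{-\Delta}/2\}$ has probability at least $e^{-2\Delta}/4$. Gaussian concentration gives $\PP(E)\,\PP(\dist(\bg,E)>L)\leq e^{-L^2/4}$. So with probability $1-4e^{-2\Delta}$, the point $\bg$ lies within $L=4\sqrt\Delta$ of $E$.

Let $d=\lceil60\sqrt{n\Delta}\rceil$. Since $\E\|\nabla^kF\|^2\leq n^k$, with probability $1-4^{-d}$ we have $\|\nabla^kF(\bg)\|\leq(2\sqrt n)^k$ for all $k>d$. On the intersection of these events, Taylor's formula at $\bg$ and \eqref{eq:growth} give
\[
\tfrac12e^{-\Delta}\leq e^Ln^{6d}\|F(\bg)\|+\sum_{k>d}\Big(\frac{2eL\sqrt n}k\Big)^k\leq e^Ln^{6d}\|F(\bg)\|+e^{-d}.
\]
This proves the lemma.
\end{proof}

\subsection*{Choice of Parameters and Parts (a) and (c)}
We may assume that $\epsilon<a-1$. Fix a small $\epsilon_0>0$, depending on $\epsilon$ and $c_0$. A prime indicates that only the coordinates $j>\epsilon_0J$ are included. The estimates \eqref{eq:orders} also hold for primed sums, and by \eqref{eq:Lambda}
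\begin{equation}\label{eq:head}
(S-S')+(\Lambda-\Lambda')\leq C\epsilon_0\log(1/\epsilon_0)\,J.
\end{equation}
Put $\Delta=B^{0.7}$ and $\Delta_0=B^{0.6}/\delta$. Let $\kappa$ be the smallest solution of
\begin{equation}\label{eq:kappa}
S'+2\Delta_0-\Delta=\log m.
\end{equation}
The left side is continuous in $\kappa$ and tends to infinity as $\kappa\uparrow a$. It is less than $\log m$ for $\kappa\leq1+c$, because $s\leq(1-c_0)s_*$ and $h$ is continuous. So a solution exists, and $\kappa>1+c$.

By \eqref{eq:orders} and \eqref{eq:kappa}, $B/\delta\geq c\log m$, and so $B^2=JB/\delta\to\infty$. It follows that $\Delta_0$ and $\Delta$ are $o(S')$. Hence $S'\sim\log m$ and
\[
b\asymp B\asymp\sqrt{J\log m},\qquad c\sqrt{\log m}\leq B\leq C\log m,
\]
with constants independent of $\epsilon_0$. In particular, for each $\theta>0$, $\exp(B^\theta)$ exceeds every power of $\log m$. Define
\[
Z=e^{\Lambda'}m^{2-\kappa},\qquad R=me^{-\Delta},\qquad\tau=\Delta.
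\]
By \eqref{eq:head} and $J\leq aB$, the bound in Lemma \ref{lem:upper} is at most $Z\exp((2\rho^2-2+\epsilon/2)b)$ for small $\epsilon_0$ and large $m$. The expected number of singular values counted in (a) is therefore at most
\[
R+(M+N)\epsilon_\tau+Ne^{-\epsilon b/2}=o(m).
\]
This proves (a). If $s\geq\xi_\epsilon s_*$ with $\xi_\epsilon$ close to $1$, and $\epsilon_0$ is small, then the left side of \eqref{eq:kappa} exceeds $\log m$ at $\kappa=1+\epsilon$, since $h(1+\epsilon)>h(1)$. Thus $\kappa\leq1+\epsilon$ and $Z\geq m^{1-\epsilon}$. This proves (c).

\subsection*{Part (b)}
Use \eqref{eq:split}, and condition on $\bg''$ and on the coordinates $j\leq\epsilon_0J$ of $\bg'$. These multiply $\ba$ by a diagonal unitary matrix, which we absorb into $\cY$. We may thus assume that $s'=s$ and that only the coordinates $j>\epsilon_0J$ are present, and we drop the primes. Now $\beta_j\geq c$ for all $j$, where constants may depend on $\epsilon_0$. The high-probability events for the inputs used below do not depend on $\cY$.

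\emph{Step 1: Removing the low-rank part.} Define
\[
\mathbf T(\bg)=\frac1{\sqrt m}\sum_{\pi_\bn\leq1/R}\ii^{|\bn|}(R\pi_\bn)^{(\kappa-1)/2}\sqrt{\pi_\bn}\,\psi_\bn(\bg)\,\big(\psi_\bn(\bx_i)\big)_{i=0}^m.
\]
Take $\cL$ from Lemma \ref{lem:upper}. Let $\Pi$ be the projection onto $\{(e^{\Phi(\bx_i)}\bv_i)_i:\bv\in\cY\cap\cL^\perp\}$, and put $F=\Pi\mathbf T$. With high probability $\Pi$ has rank at least $\epsilon m/2$. Vectors in $\cL^\perp$ vanish on the rows that are not typical. So for typical $\bg$, equation \eqref{eq:expansion} gives
\begin{equation}\label{eq:reduce}
\|\Pi_\cY\ba\|^2\geq Ze^{-4\Delta}\|F(\bg)\|^2.
\end{equation}
Since $\E\|\mathbf T\|^2\leq2$, with high probability $\E_\bg\|F\|^2\leq e^\Delta$.

\emph{Step 2: $F$ is close to a polynomial.} Let $\mathsf Q_n$ be the projection in $L^2(\mu)$ onto Hermite degrees above $n$. Equation \eqref{eq:expansion}, with $\kappa=1$ and the same $\beta_j$, reads
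\[
\sum_\bn\ii^{|\bn|}\sqrt{\pi_\bn}\,\psi_\bn(\bx)\psi_\bn(\bg)=\exp\Big(\ii\sum_j\tilde t_jx_jg_j\Big),\qquad\tilde t_j^{\,2}=\frac{r_j}{(1-r_j)^2}\leq Cr_j.
\]
As a function of $\bg$, the right side distributes its squared norm over degrees according to the Poisson law of mean $\sum_j\tilde t_j^{\,2}x_j^2$. Orthogonality in $\bx$ and a Chernoff bound give
\[
\E\|\mathsf Q_n\mathbf T\|^2\leq2\sum_\bn\pi_\bn\|\mathsf Q_n\psi_\bn\|^2=2\,\PP\Big(\mathrm{Poisson}\big(\textstyle\sum_j\tilde t_j^{\,2}x_j^2\big)>n\Big)\leq2e^{CB-cn}.
\]
Take $n=\lceil C'B\rceil$ with $C'$ large. Then with high probability $\E_\bg\|\mathsf Q_nF\|^2\leq e^{-B}$.

\emph{Step 3: A thin shell carries enough mass.} Let $Y(\bn)=-\log\pi_\bn$ and
\[
\cS=\{\bn:\log m+\Delta\leq Y(\bn)\leq\log m+2\Delta\}.
\]
By \eqref{eq:expansion}, $\pi^\bx_\bn=\pi_\bn\psi_\bn(\bx)^2$ is a probability distribution whose mean over $\bx\sim\mu$ is $\pi$. We claim that, with high probability over $\bx$,
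\begin{equation}\label{eq:shell}
\pi^\bx(\cS)\geq\exp(-4B^{0.6}).
\end{equation}
Let $\cS_0=\{|Y-S|\leq\Delta_0\}$. Since $V=o(\Delta_0^2)$, we have $\pi^\bx(\cS_0)\geq1/2$ with high probability. For $\bn\in\cS_0$, equation \eqref{eq:kappa} gives
\[
y:=\log m+\Delta-Y(\bn)\in[\Delta_0,3\Delta_0].
\]
By \eqref{eq:orders}, there is a dyadic block $I$ of coordinates with $|I|\asymp Je^{y/(1+\delta)}\geq\exp(cB^{0.6})$, on which $ce^{-y}\leq r_j\leq e^{-y}$. For $j\in I$ we then have $\bn+\mathbf e_j\in\cS$.

With high probability, every dyadic block of length at least $\exp(cB^{0.6})$ has $|x_j|\geq1$ for at least a quarter of its indices. Elements of $\cS_0\cup\cS$ have at most $C\log m$ nonzero entries, since $\beta_j\geq c$. So at least $|I|/8$ indices $j\in I$ have $n_j=0$ and $|x_j|\geq1$. For these,
\[
\pi^\bx_{\bn+\mathbf e_j}=\pi^\bx_\bn\,r_jx_j^2\coth\beta_j\geq ce^{-y}\pi^\bx_\bn.
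\]
Each element of $\cS$ arises from at most $C\log m$ pairs $(\bn,j)$. Since $|I|e^{-y}\geq ce^{-\delta y}\geq c\exp(-3B^{0.6})$, summing over the pairs proves \eqref{eq:shell}.

\emph{Step 4: A lower bound in mean.} Let $F_\cS$ be the part of the series for $F$ with indices in $\cS$, and put
\[
(\bK_\cS)_{il}=\sum_{\bn\in\cS}\pi_\bn\psi_\bn(\bx_i)\psi_\bn(\bx_l).
\]
The diagonal entries are $\pi^{\bx_i}(\cS)$, so all but $o_P(m)$ of them satisfy \eqref{eq:shell}. Each off-diagonal entry has second moment $\sum_\cS\pi_\bn^2\leq e^{-\Delta}/m$. The off-diagonal part therefore has trace norm at most $me^{-\Delta/3}$ with high probability. Thus $\tr(\Pi\bK_\cS)\geq me^{-\Delta}$. Since $R\pi_\bn\geq e^{-3\Delta}$ on $\cS$,
\[
\E_\bg\langle F,F_\cS\rangle=\E_\bg\|F_\cS\|^2\geq e^{-3a\Delta}\,\frac{\tr(\Pi\bK_\cS)}m\geq e^{-C\Delta}.
\]
Next, $\bK_\cS$ is the Gram matrix of the independent vectors $\mathbf z_i=(\sqrt{\pi_\bn}\psi_\bn(\bx_i))_{\bn\in\cS}$. They have norm at most $1$ and lie in dimension $|\cS|\leq me^{2\Delta}$. The matrix Chernoff bound \cite{tropp} gives
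\[
\E\|\bK_\cS\|\leq2\Big\|\sum_i\E\,\mathbf z_i\mathbf z_i^\top\Big\|+\log|\cS|\leq C\log m.
\]
So $\|\bK_\cS\|\leq e^\Delta$ with high probability. By \eqref{eq:expansion}, for almost every $\bg$,
\[
\|F_\cS(\bg)\|^2\leq\frac{\|\bK_\cS\|}m\sum_{\bn\in\cS}\psi_\bn(\bg)^2\leq e^{3\Delta}.
\]
Combining this with the lower bound on $\E_\bg\langle F,F_\cS\rangle$ yields $\E_\bg\|F\|\geq e^{-C\Delta}$.

\emph{Step 5: Conclusion.} By Steps 1, 2 and 4, Lemma \ref{lem:anti} applies to the normalization of $F-\mathsf Q_nF$, with $n\asymp B$ and with $C\Delta$ in place of $\Delta$. Also $\|\mathsf Q_nF(\bg)\|\leq e^{-B/4}$ with high probability. Hence, with high probability,
\[
\|F(\bg)\|\geq\exp(-CB^{0.85}\log B).
\]
Together with \eqref{eq:reduce} and $b\asymp B$, this proves (b).\qed

\end{document}
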